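# A Short Proof of the MDL Risk and Regret Bounds for Lasso in Random Design

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kawakita and Takeuchi showed that lasso with Gaussian random design is a minimum description length (MDL) estimator whose Rényi risk is bounded by its redundancy plus a small remainder. We give a short, self-contained proof of their theorem with the same constants. It rests on three facts about functions of one real variable. They replace the random quantization, the multivariate Taylor expansion, the Hessian calculations and the Sanov-type inequality of the original proof. We also close a gap in that proof, which treats the columns of the design matrix as independent. The regret bound holds for every covariance matrix. The risk bound holds for every covariance matrix when the denominator appearing in it is positive, and we show that this condition cannot be dropped.**

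***Index Terms*— Lasso, MDL principle, random design, Rényi divergence, risk bound, regret bound, deterministic rounding.**

## I. Introduction

The MDL principle recommends the hypothesis that compresses the data best. The theory of Barron and Cover [3] (BC theory) supports this recommendation with an inequality of the form

$$\text{statistical risk}\le\text{redundancy of a two-stage code}.$$

A two-stage code has countably many parameter values, whereas lasso [14] minimizes over $\mathbb R^m$. Barron *et al.* [4], Barron and Luo [5], and Chatterjee and Barron [7] connected the two by comparing the penalty with a codelength on a lattice. Their regression results concern fixed design. Kawakita and Takeuchi [9], [10] reached random design by requiring the comparison only on a typical set of covariates.

The main result of [10] is its Theorem 6, which applies the general bounds of its Theorems 3 and 4 to lasso. We prove all three. The general bounds are a brief exponential moment argument, and almost all the work in [10] goes into their application to lasso. That is the part we simplify.

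The key observation is that the comparison with the lattice can be made one coordinate at a time. After a parabola is subtracted, the function to be maximized is convex between two neighboring lattice points, so it is largest at one of them. Only second derivatives along coordinate lines are needed, and these follow from a discriminant.

### A. Relation to Earlier Proofs

The shortest earlier route known to us is the variant sketched in [10, Sec. VI-G]. It obtains the Rényi divergence from a determinant and differentiates it twice. It keeps the semidefinite bound on the Hessian, the random quantization and the Taylor expansion. Table I compares both routes of [10] with the present one.

**TABLE I. Tools Used in Each Step**

| step | proof in [10] | variant in [10, Sec. VI-G] | this paper |
|---|---|---|---|
| passage to the lattice | random rounding, its moments, multivariate Taylor expansion | the same | a convex function on an interval |
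| curvature of the loss | tilted joint law, matrix inversion, fourth moments, semidefinite bound | matrix inversion, determinant, Hessian, semidefinite bound | two scalar Gaussian integrals and a discriminant |
| typical set | exponential family, Sanov-type inequality, independent columns | the same | a substitution in a scalar integral |

We keep the lattice code of [7] and the typical set of [10]. The closed form of the divergence, which [10] credits to Barron, and the constant $1/8$ in Lemma 2 are also from [10]. Only their derivation differs here.

Lemma 1 is a deterministic counterpart of the random rounding in [7]. Rounding along a direction of convexity is the idea behind pipage rounding [1], and convexification by separable quadratics is familiar in global optimization [2], [8]. Lemma 3 is an instance of an elementary property of log-concave densities, and we claim no novelty for it.

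Among related works, Miyaguchi and Yamanishi [12] also reduce an $\ell_1$ problem to one dimension, in order to bound the regret of a Bayesian predictor. Takeishi and Takeuchi [13] treat random design for quantized estimators. Neither addresses the theorem considered here.

### B. Organization of the Paper

Section II gives the definitions and Section III proves the general bounds. Section IV states the theorem and three lemmas, and Section V proves them. The appendices concern only the case in which the typical set may have small probability. For correlated columns, the argument of [10] does not cover that case.

## II. MDL Estimators in Random Design

Let $(x^n,y^n)$ have density $q_*(x^n)p_*(y^n|x^n)$, and let $E$ denote expectation under it. Given a model $\{p_\theta\mid\theta\in\Theta\}$ and a penalty $L(\theta|x^n)$, let $\hat\theta$ be a measurable minimizer of $-\log p_\theta(y^n|x^n)+L(\theta|x^n)$. Put

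$$p_2(y^n|x^n):=p_{\hat\theta}(y^n|x^n)\,e^{-L(\hat\theta|x^n)}.$$

We omit the arguments $x^n,y^n$ when they are clear. Logarithms are natural, and $r_+:=\max(r,0)$.

Fix $\beta,\epsilon\in(0,1)$ and $\lambda\in(0,1-\beta]$. The loss is the Rényi divergence

$$d^n_\lambda(p_*,p_\theta):=-\frac1{1-\lambda}\log E\Big(\frac{p_\theta}{p_*}\Big)^{1-\lambda},$$

which we take to be finite. For i.i.d. data, $d^n_\lambda=nd_\lambda$ with $d_\lambda:=d^1_\lambda$. Define

$$F(\theta):=\beta\Big(d_\lambda^n(p_*,p_\theta)-\log\frac{p_*}{p_\theta}\Big).$$

Let $A^n_\epsilon$ be a set of covariate sequences, called the typical set, with probability $P^n_\epsilon>0$. We write $E^n_\epsilon$ for expectation given $x^n\in A^n_\epsilon$. The following notions are Definitions 7 and 8 of [10].

*Definition 1 (Restricted Risk Validity):* The penalty $L$ is restricted risk valid if, for each $q_*$ under consideration, there are a countable set $\widetilde\Theta\subset\Theta$ and a function $\tilde L$ on it, neither depending on the data, such that $\sum_{\tilde\theta}e^{-\beta\tilde L(\tilde\theta)}\le1$ and

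$$\sup_{\theta\in\Theta}\{F(\theta)-\beta L(\theta)\}\le\sup_{\tilde\theta\in\widetilde\Theta}\{F(\tilde\theta)-\beta\tilde L(\tilde\theta)\}$$

for all $x^n\in A^n_\epsilon$ and all $y^n$.

*Definition 2 (Codelength Validity):* The penalty $L$ is codelength valid if, for each $x^n$, there are a countable set $\widetilde\Theta\subset\Theta$ and a function $\tilde L$ on it such that $\sum_{\tilde\theta}e^{-\tilde L(\tilde\theta)}\le1$ and

$$\sup_{\theta\in\Theta}\{\log p_\theta-L(\theta)\}\le\sup_{\tilde\theta\in\widetilde\Theta}\{\log p_{\tilde\theta}-\tilde L(\tilde\theta)\}$$

for all $y^n$.

## III. Barron and Cover's Theory

The next theorem is Theorems 3 and 4 of [10]. Its proof is the usual argument of BC theory [3], [10], [11], included for completeness. Put

$$Z:=F(\hat\theta)-\beta L(\hat\theta)=\beta\Big(d^n_\lambda(p_*,p_{\hat\theta})-\log\frac{p_*}{p_2}\Big).$$

*Theorem 1:* If $L$ is restricted risk valid, then for every $u>0$,

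$$E^n_\epsilon Z\le\log\frac1{P^n_\epsilon},\qquad \Pr(Z<u)\ge P^n_\epsilon-e^{-u}.\tag{1}$$

If $L$ is codelength valid, then

$$0\le E^n_\epsilon\log\frac{p_*}{p_2}\le\frac1{P^n_\epsilon}E\log\frac{p_*}{p_2}.\tag{2}$$

*Proof:* Since $\beta\le1-\lambda$, Jensen's inequality gives

$$E(p_\theta/p_*)^\beta\le\big(E(p_\theta/p_*)^{1-\lambda}\big)^{\beta/(1-\lambda)}.$$

That is, $Ee^{F(\theta)}\le1$ for each fixed $\theta$. Bounding the supremum over $\widetilde\Theta$ by a sum, we get

$$E\big[\mathbf 1_{A^n_\epsilon}e^Z\big]\le\sum_{\tilde\theta}e^{-\beta\tilde L(\tilde\theta)}Ee^{F(\tilde\theta)}\le1.$$

Jensen's and Markov's inequalities now give (1).

Under codelength validity, $p_2\le\sum_{\tilde\theta}e^{-\tilde L(\tilde\theta)}p_{\tilde\theta}$, so $p_2(\cdot|x^n)$ has total mass at most one. Hence $E[\log(p_*/p_2)\mid x^n]\ge0$ for every $x^n$, which gives (2). ∎

## IV. Main Results

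### A. Risk and Regret Bounds for Lasso

Let $x_1,\dots,x_n$ be i.i.d. $N(0,\Sigma)$, where $\Sigma$ is any positive definite $m\times m$ matrix. Let $X$ be the matrix with rows $x_i^T$. Under $p_\theta$, $\theta\in\mathbb R^m$, the response vector $Y$ has law $N(X\theta,\sigma^2I_n)$ given $X$. The true distribution is $p_*=p_{\theta^*}$. Define

$$w_j:=\Big(\frac1n\sum_{i=1}^nx_{ij}^2\Big)^{1/2},\qquad\|\theta\|_{w,1}:=\sum_{j=1}^mw_j|\theta_j|,$$

$$A^n_\epsilon:=\{x^n\mid 1-\epsilon\le w_j^2/\Sigma_{jj}\le1+\epsilon\ \text{ for all }j\}.$$

As in [10, Theorem 6], the coefficients $\mu_1,\mu_2$ are normalized per sample. The penalty for the whole sample is therefore

$$L(\theta|x^n):=n(\mu_1\|\theta\|_{w,1}+\mu_2).$$

Then $\hat\theta$ is lasso with column normalization, and its regret per sample is

$$R:=\frac1n\log\frac{p_*}{p_2}=\min_\theta\Big\{\frac{\|Y-X\theta\|_2^2-\|Y-X\theta^*\|_2^2}{2n\sigma^2}+\mu_1\|\theta\|_{w,1}+\mu_2\Big\}.$$

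We abbreviate

$$h:=\epsilon-\log(1+\epsilon),\quad t:=e^{-nh/2},\quad\Gamma:=-m\log(1-2t),\quad\rho_n:=2me^{-n\epsilon^2/7}.$$

*Theorem 2 (Theorem 6 of [10]):* Suppose that

$$\mu_1\ge\sqrt{\frac{\log4m}{n\beta\sigma^2(1-\epsilon)}\cdot\frac{\lambda+8\sqrt{1-\epsilon^2}}4},\qquad\mu_2\ge\frac{\log2}{n\beta}.\tag{3}$$

(a) The penalty $L$ is restricted risk valid and codelength valid.

(b) If $\rho_n<1$, then

$$E^n_\epsilon d_\lambda(p_*,p_{\hat\theta})\le E^n_\epsilon R+\frac\Gamma{n\beta}\le\frac{ER}{1-\rho_n}+\frac\Gamma{n\beta}.\tag{4}$$

The first inequality also holds whenever $t<1/2$ and either $mt\le3/4$ or $\Sigma$ is diagonal.

(c) If $t<1/2$, then for every $\tau>0$ we have $d_\lambda(p_*,p_{\hat\theta})\le R+\tau$ with probability at least

$$(1-2t)^m-e^{-n\beta\tau}\ \ge\ 1-(2m+1)e^{-n\kappa},\qquad\kappa:=\min\{\epsilon^2/7,\tau\beta\}.\tag{5}$$

*Remark:* The conditions $t<1/2$ and $\rho_n<1$ are not written in [10], but its statement needs them. Without the first, $\Gamma$ is undefined. Without the second, the last inequality of (4) is undefined or false (Section V-E).

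### B. Three Lemmas in One Variable

We write $\partial_j$ for differentiation in the $j$th coordinate, and $\|\theta\|_\Sigma^2:=\theta^T\Sigma\theta$.

*Lemma 1 (Rounding):* Let $f:\mathbb R^m\to\mathbb R$ be twice differentiable with $\partial_j^2f\ge-2a_j$ everywhere, for constants $a_j\ge0$. Let $C:[0,\infty)\to\mathbb R$ be concave. Then for every $u\in\mathbb R^m$ there is $z\in\mathbb Z^m$ such that

$$f(u)-\sum_j\big\{C(|u_j|)+a_j\min(|u_j|,1)\big\}\le f(z)-\sum_jC(|z_j|).$$

*Lemma 2 (Curvature):* Let $Q(\theta):=1+\lambda(1-\lambda)\|\theta-\theta^*\|_\Sigma^2/\sigma^2$. Then

$$d_\lambda(p_*,p_\theta)=\frac{\log Q(\theta)}{2(1-\lambda)},\qquad\partial_j^2d_\lambda(p_*,p_\theta)\ge-\frac{\lambda\Sigma_{jj}}{8\sigma^2}.$$

*Lemma 3 (Two-Sided Tail):* Let $nS$ be chi-square with $n$ degrees of freedom, and let $J(v):=v-1-\log v$. Then $\Pr(J(S)>r)\le e^{-nr/2}$ for every $r>0$. In particular, $\Pr(|S-1|>\epsilon)\le t$.

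The usual two-sided Chernoff bound is $2t$. The saved factor of two will let a union bound replace independence of the columns.

## V. Proofs of the Lemmas and the Theorem

### A. Proof of Lemma 1

First let $m=1$ and $k:=\lfloor u\rfloor$. On $[k,k+1]$ the map $v\mapsto|v|$ is affine, so

$$v\longmapsto f(v)-a_1(v-k)(k+1-v)-C(|v|)$$

is convex there. Its value at $u$ is at most its value at one of the endpoints $z$, where the parabola vanishes. The claim follows because

$$(u-k)(k+1-u)\le\operatorname{dist}(u,\mathbb Z)\le\min(|u|,1).$$

For general $m$, round $u_1,\dots,u_m$ in turn, holding the other coordinates fixed, and add the $m$ inequalities. ∎

### B. Proof of Lemma 2

For one observation, put $\Delta:=x^T(\theta-\theta^*)/\sigma$ and $\xi:=(y-x^T\theta^*)/\sigma$. These are independent centered Gaussian scalars with variances $\|\theta-\theta^*\|_\Sigma^2/\sigma^2$ and $1$. Also $\log(p_\theta/p_*)=\xi\Delta-\Delta^2/2$. Integrating over $\xi$ and then over $\Delta$ gives

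$$E(p_\theta/p_*)^{1-\lambda}=Ee^{-\lambda(1-\lambda)\Delta^2/2}=Q^{-1/2},$$

which is the first claim.

As a function of $\theta_j$, $Q-1$ is a nonnegative quadratic. Its discriminant is nonpositive, that is, $(Q')^2\le2(Q-1)Q''$. Therefore

$$(\log Q)''=\frac{Q''}Q-\frac{(Q')^2}{Q^2}\ge Q''\Big(\frac2{Q^2}-\frac1Q\Big)\ge-\frac{Q''}8,$$

since $2v^2-v\ge-1/8$ for all real $v$. Substituting $Q''=2\lambda(1-\lambda)\Sigma_{jj}/\sigma^2$ gives the second claim. ∎

### C. Proof of Lemma 3

The law of $S$ is proportional to $e^{-nJ(v)/2}\,dv/v$, and

$$J(av)=J(a)+J(v)+(a-1)(v-1).$$

Let $a_-<1<a_+$ be the solutions of $J(a)=r$. In the integrals over the two tails, substitute $v\mapsto a_+v$ and $v\mapsto a_-v$, respectively. The last term above is then nonnegative, so

$$\Pr(S>a_+)\le e^{-nr/2}\Pr(S>1),\qquad\Pr(S<a_-)\le e^{-nr/2}\Pr(S<1).$$

Adding these proves the first claim. The elementary inequality

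$$\log\frac{1+v}{1-v}\ge2v\qquad(0\le v<1)\tag{6}$$

gives $J(1-\epsilon)\ge J(1+\epsilon)=h$. Hence $|S-1|>\epsilon$ implies $J(S)>h$, which proves the second claim. ∎

### D. Proof of Theorem 2

Divide the $j$th covariate by $\sqrt{\Sigma_{jj}}$ and multiply $\theta_j$ and $\theta^*_j$ by the same number. This changes none of $p_\theta$, $d_\lambda$, $L$ and $A^n_\epsilon$, so we may assume $\Sigma_{jj}=1$. Put $\ell:=\log4m$ and $K:=\sqrt{1-\epsilon^2}+\lambda/8$. The first condition in (3) becomes

$$\mu_1\ge\sqrt{\frac{2\ell K}{n\beta\sigma^2(1-\epsilon)}}.\tag{7}$$

The codelength $\ell\|z\|_1+\log2$ on $\mathbb Z^m$ satisfies Kraft's inequality, because

$$\sum_{z\in\mathbb Z^m}e^{-\ell\|z\|_1}=\Big(1+\frac2{4m-1}\Big)^m\le e^{2/3}<2.$$

*Restricted risk validity.* Let $\delta:=\sqrt{2\sigma^2\ell/(n\beta K)}$, $f(u):=F(\delta u)$ and $v_j:=w_j/\sqrt{1-\epsilon}$. On $A^n_\epsilon$ we have $v_j\ge1$ and $w_j^2\le v_j\sqrt{1-\epsilon^2}$. Since $\partial_j^2\log p_\theta=-nw_j^2/\sigma^2$, Lemma 2 gives

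$$\partial_j^2f\ge-2\ell\,\frac{w_j^2+\lambda/8}K\ge-2\ell v_j.$$

By (7), $n\beta\mu_1\delta\ge2\ell/\sqrt{1-\epsilon}$. Hence

$$\beta L(\delta u)\ge\sum_j2\ell v_j|u_j|+\log2\ge\sum_j(\ell+\ell v_j)|u_j|+\log2.$$

Apply Lemma 1 with $C(r)=\ell r$ and $a_j=\ell v_j$. For every $u$ it gives $z\in\mathbb Z^m$ such that

$$F(\delta u)-\beta L(\delta u)\le F(\delta z)-\ell\|z\|_1-\log2.$$

This is Definition 1 with $\widetilde\Theta=\delta\mathbb Z^m$ and $\beta\tilde L(\delta z)=\ell\|z\|_1+\log2$.

*Codelength validity.* Fix $x^n$. A zero column affects neither the likelihood nor the penalty, so we discard such columns and fix their coefficients at zero. Let $\delta_0:=\sqrt{2\sigma^2\ell/n}$ and write $\theta_j=\delta_0u_j/w_j$. Then $f(u):=\log p_\theta$ has $\partial_j^2f=-2\ell$. Since $K\ge1-\epsilon$ and $\beta<1$, condition (3) gives $L(\theta)\ge2\ell\|u\|_1+\log2$. Lemma 1 with $C(r)=\ell r$ and $a_j=\ell$ gives an integer vector $z$ such that

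$$\log p_\theta-L(\theta)\le f(z)-\ell\|z\|_1-\log2.$$

This is Definition 2, so (a) is proved.

*Risk and regret bounds.* We have $Z=n\beta(d_\lambda(p_*,p_{\hat\theta})-R)$. Let $t<1/2$. By (1), the first inequality of (4) and the probability bound in (c) follow once we know that

$$P^n_\epsilon\ge(1-2t)^m=e^{-\Gamma}.\tag{8}$$

Each $nw_j^2$ is chi-square with $n$ degrees of freedom. If $\Sigma$ is diagonal, Lemma 3 gives $P^n_\epsilon\ge(1-t)^m$, hence (8). For arbitrary $\Sigma$ with $mt\le3/4$, Lemma 3 and the union bound give

$$P^n_\epsilon\ge1-mt\ge e^{-2mt}\ge(1-2t)^m.$$

The middle inequality holds at $mt=0$ and $mt=3/4$, hence between them by convexity.

Next,

$$h=\epsilon^2\int_0^1\frac{v\,dv}{1+\epsilon v}\ge(1-\log2)\epsilon^2\ge\frac{2\epsilon^2}7,$$

so $2mt\le\rho_n$. Thus $\rho_n<1$ implies $t\le mt<1/2$ and $P^n_\epsilon\ge1-\rho_n$. Together with (2), this completes (b). The inequality in (5) follows from $(1-2t)^m\ge1-2mt\ge1-\rho_n$.

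The only case left is (c) for nondiagonal $\Sigma$ with $mt>3/4$, where the asserted probability is below $e^{-3/2}$. It is proved in Appendix A. ∎

### E. Remarks on the Range of the Theorem

The proof of codelength validity used only $n\mu_2\ge\log2$. Hence $E[R\mid x^n]\ge\mu_2-(\log2)/n>0$ for every $x^n$. Both $E^n_\epsilon R$ and $ER$ are therefore positive, and the last inequality of (4) is false whenever $\rho_n>1$.

In [10, Sec. VI-H], (8) is obtained by multiplying the probabilities of the $m$ column events. This is justified when $\Sigma$ is diagonal. Section V-D already covers that case, and also every $\Sigma$ with $mt\le3/4$.

Without such a restriction, the first inequality of (4) can fail, and so can (8). Appendix B gives an example. Appendix A shows that for $mt>3/4$ the first inequality of (4) does hold if $E^n_\epsilon$ is replaced by $E$ on both sides.

## VI. Conclusion

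Both validity properties of the weighted $\ell_1$ penalty follow from the fact that a convex function on an interval is largest at an endpoint. The Gaussian design enters only through the curvature of the divergence along coordinate lines and the tail of a single column norm. These are the two scalar estimates one would need in order to treat another design by this method.

## Appendix A: The Regret Bound When $mt>3/4$

Here some columns may be atypical. We apply Lemma 1 with a code that grows logarithmically, and pay in expectation for the amount by which the penalty falls short. Paying for an insufficient penalty in expectation is in the spirit of the pseudo-penalties of [6].

*Lemma 4:* Under (3), if $t<1/2$ and $mt>3/4$, then $EZ_+\le\Gamma$.

*Proof:* Keep the normalization $\Sigma_{jj}=1$. Put

$$s:=\log(1/t)=nh/2,\qquad\ell':=s+1,\qquad b:=mt/(1-t).$$

Since $e/t<4m$, we have $\ell'\le\ell$. Inequality (6) with $v=(1-t)/(1+t)$ and with $v=t/(1-t)$ gives, respectively,

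$$mt(1+1/s)\le3b/2,\qquad2b\le\Gamma.\tag{9}$$

Let $c(r):=r$ for $r\le1$ and $c(r):=1+\log r$ for $r\ge1$. This function is concave, and $\min(r,1)\le c(r)\le r$. For $w>0$ and $r\ge0$,

$$c(r)+\max(w^2,1)\min(r,1)-2e^{\epsilon/2}wr\le\phi(w):=(\log w^{-2}-\epsilon)_++(w^2-e^\epsilon)_+.\tag{10}$$

For $w\le1$, this follows from $\sup_r\{c(r)-vr\}=(\log(1/v))_+$ with $v=e^{\epsilon/2}w$. For $w\ge1$, it follows from $w^2\le(w^2-e^\epsilon)_++e^{\epsilon/2}w$ and $c(r)\le e^{\epsilon/2}wr$.

Let $\delta':=\sqrt{2\sigma^2\ell'/(n\beta(1+\lambda/8))}$ and $f(u):=F(\delta'u)$. Lemma 2 gives $\partial_j^2f\ge-2\ell'\max(w_j^2,1)$. By (6) and $1-\epsilon\le e^{-\epsilon}$, we have $K/(1-\epsilon)\ge e^\epsilon(1+\lambda/8)$. Thus (7) gives $n\beta\mu_1\delta'\ge2\ell'e^{\epsilon/2}$. Lemma 1 with $C=\ell'c$, together with (10), now yields

$$Z\le\log\frac M2+\ell'\sum_j\phi(w_j),\qquad M:=\sum_{z\in\mathbb Z^m}\exp\Big(F(\delta'z)-\ell'\sum_jc(|z_j|)\Big).\tag{11}$$

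For the first term, $Ee^{F(\theta)}\le1$, $\sum_{k\ge1}k^{-s-1}\le1+1/s$ and (9) give

$$EM\le\Big(1+\frac{2t}e\sum_{k\ge1}k^{-s-1}\Big)^m\le e^{3b/e}\le e^{5b/4}.$$

Since $b>3/4$, we have $e^{5b/4}>2$. By Jensen's inequality,

$$E\big(\log(M/2)\big)_+\le\log(1+EM/2)\le5b/4.\tag{12}$$

For the second term, note that $J(e^\epsilon)\ge J(1+\epsilon)=h$ and

$$J(e^{-\epsilon})=\int_0^\epsilon(1-e^{-v})\,dv\ge\int_0^\epsilon\frac{v\,dv}{1+v}=h.$$

The function $J(v)$ for $v\ge e^\epsilon$ and the function $J(e^{-v})$ for $v\ge\epsilon$ both have slope at least $1-e^{-\epsilon}$. Moreover $1-e^{-\epsilon}\ge2h$, because the difference is concave in $\epsilon$ and nonnegative at $0$ and $1$. Hence $\phi(w)\le(J(w^2)-h)_+/(2h)$. By Lemma 3,

$$E\phi(w_j)\le\frac1{2h}\int_h^\infty e^{-nr/2}\,dr=\frac t{2s}.$$

The second term of (11) thus has mean at most $mt(1+1/s)/2\le3b/4$. With (12) and (9), we obtain $EZ_+\le2b\le\Gamma$. ∎

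*Completion of Theorem 2(c):* Let $u:=n\beta\tau$ and $v:=u-\Gamma$. There is nothing to prove unless $v>0$. In that case $u(1-e^{-v})\le(\Gamma+1)v\le e^\Gamma v$. Markov's inequality and Lemma 4 give

$$\Pr(Z\le u)\ge1-\frac\Gamma u=\frac vu\ge e^{-\Gamma}(1-e^{-v})=(1-2t)^m-e^{-n\beta\tau}.\qquad∎$$

## Appendix B: A Counterexample Outside the Range of Theorem 2(b)

This appendix is not used in the proof of Theorem 2.

*Proposition 1:* Let $\epsilon=1/10$ and $n=400$, so that $t<1/2$. There is an $m$ such that, for any fixed $\lambda,\sigma$ and $\mu_1,\mu_2>0$, the difference $E^n_\epsilon d_\lambda(p_*,p_{\hat\theta})-E^n_\epsilon R$ is unbounded above as $\theta^*$ and the positive definite matrix $\Sigma$ vary.

*Proof:* We construct a design whose typical set forces $X\theta^*$ to be small. Let $\mathcal N=-\mathcal N$ be a finite $1/10$-net of the unit sphere of $\mathbb R^n$, and let $m:=2|\mathcal N|$. For small $\eta>0$, put $\alpha:=\sqrt{(0.9+\eta^2)/1.1}$. With independent $\xi\sim N(0,I_n)$ and $\zeta\sim N(0,1)$, take the covariates

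$$\nu^T\xi\quad\text{and}\quad\alpha\nu^T\xi+\sqrt{1-\alpha^2}\,\zeta\qquad(\nu\in\mathcal N).$$

They have unit variances. Their covariance matrix is singular, which we repair below. Choose $\theta^*$ with $x^T\theta^*=\sqrt{1-\alpha^2}\,\zeta/\eta$. Then $\|\theta^*\|_\Sigma\to\infty$ as $\eta\to0$.

The columns of $X/\sqrt n$ are $B\nu$ and $\alpha B\nu+g$, where $B$ is an $n\times n$ Gaussian matrix and $g$ is an independent Gaussian vector. Also $X\theta^*=\sqrt n\,g/\eta$. The event $A^n_\epsilon$ says that all these columns have squared norm in $[0.9,1.1]$. It has positive probability, because the constraints hold strictly at $g=0$, $B=\gamma I_n$ when $0.9/\alpha^2<\gamma^2<1.1$.

We claim that $\|g\|\le\eta$ on $A^n_\epsilon$. The operator norm satisfies $\|B\|\le\sqrt{1.1}+\|B\|/10$, so $\|B\|\le2$. For a unit vector $v$ and a nearest net point $\nu$, we get $\|Bv-B\nu\|\le1/5\le\|B\nu\|/2$. Thus $B$ is invertible, and every direction is within angle $\pi/6$ of some $B\nu$.

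Choose $a=\alpha B\nu$ with $a^Tg\ge\|a\|\|g\|/2$. Both $\|a+g\|^2$ and $\|a-g\|^2$ lie in $[0.9,1.1]$, since $\mathcal N=-\mathcal N$. Hence

$$2\|a\|\|g\|\le4a^Tg\le0.2\le\|a\|^2,$$

so $\|a\|\ge2\|g\|$. The claim follows from

$$0.9\le\|a-g\|^2\le\|a\|^2-\|a\|\|g\|+\|g\|^2\le0.9+\eta^2-\|g\|^2.$$

Consequently $E^n_\epsilon\|Y\|_2^2\le n(1+\sigma^2)$.

Now replace $x$ by $\sqrt{1-\iota}\,x+\sqrt\iota\,x'$, where $x'\sim N(0,I_m)$ is independent. The new $\Sigma$ is positive definite with unit diagonal. As $\iota\to0$, the indicator of $A^n_\epsilon$ converges almost surely, because no $w_j^2$ has an atom. By dominated convergence we can choose $\iota=\iota(\eta)>0$ so that $E^n_\epsilon\|Y\|_2^2\le n(2+\sigma^2)$, while still $\|\theta^*\|_\Sigma\to\infty$.

Comparing $\hat\theta$ with $\theta=0$ gives, on $A^n_\epsilon$,

$$R\le\frac{\|Y\|_2^2}{2n\sigma^2}+\mu_2,\qquad\|\hat\theta\|_\Sigma\le\|\hat\theta\|_1\le\frac{\|Y\|_2^2}{2n\sigma^2\mu_1\sqrt{0.9}}.$$

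As $\eta\to0$, $E^n_\epsilon R$ therefore stays bounded above, and $\|\hat\theta\|_\Sigma$ stays below a constant with conditional probability at least $1/2$. The formula in Lemma 2 then gives $E^n_\epsilon d_\lambda(p_*,p_{\hat\theta})\to\infty$. ∎
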